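\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\epsilon}
\newcommand{\w}{\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\prob}[1]{\mathsf{Prob}\left\{#1\right\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minibatch extrapolated projection algorithms for convex inequalities
with an interior solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minibatch subgradient projection algorithm of Necoara and Nedi\'c,
with its adaptive extrapolated stepsize, for a possibly infinite system of convex
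inequalities. The known rates for this stepsize are the same as for a constant
one, and they guarantee a gain from minibatching only when a geometric parameter
is less than one. We ask what the algorithm does when the system has an interior
solution but satisfies no error bound. Suppose that a ball of radius $r$, centered
within distance $R$ of the initial point in $\R^n$, satisfies all inequalities,
and let $m=\min\{n,\lfloor R^2/r^2\rfloor\}$. We prove that, with batches of size
$N$, mean violation $\e$ is reached in $O(1/(N\e)+\log^{2m}(1/\e))$ expected
iterations, whatever the value of that parameter. Hence the speedup is linear in
$N$ until only polylogarithmically many iterations remain, while the constant
stepsizes can need order $1/\e$ iterations for every $N$. No method can improve
the order of the first term. For large batches, and for Pierra's deterministic
extrapolated method, the bound improves to $O(\log^m(1/\e))$. We show that this is
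exact whenever $R^2/r^2>m$. Thus the power of the logarithm rises by one each time
$R^2/r^2$ passes an integer, until it reaches the dimension.
\end{abstract}

\section{Introduction}
\noindent Large or infinite systems of convex inequalities arise in robust
control, image recovery and classification. They are often solved by projection
methods, which need only a few constraints at a time. When the sets are hard to
project onto, the projection is replaced by Polyak's subgradient step
\cite{Pol69}, and when there are too many of them, they are sampled at random
\cite{Pol01}. Several such steps can be computed in parallel and averaged
\cite{NecRic19}. The average tends to be short, so Pierra \cite{Pie84} proposed to
lengthen it by a factor computed from the steps themselves. This adaptive
extrapolation is known to work well in practice \cite{Com97,Nec19}. Necoara and
Nedi\'c \cite{NecNed19} analyzed it for random minibatches of convex inequalities.
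They proved that mean violation $\e$ is reached in $O(L_N/\e^2)$ iterations, and
that convergence is linear under a linear regularity condition. Here $L_N\le1$
measures how well the steps in a batch of size $N$ can be aligned. Their estimates
are identical for the adaptive stepsize and for a constant one, and they show no
gain from minibatching when $L_N$ and its population version $L$ equal one.

\noindent\textit{Contributions}.
It is stated in \cite{NecNed19} that linear regularity holds whenever the feasible
set has an interior point. For infinite systems this fails already on the real
line (see Section~\ref{sec-problem}). This leads to our question: \emph{what does
an interior point alone give the adaptive method, and is the benefit of
minibatching still governed by $L$ and $L_N$?} Let a ball of radius $r$, centered
within distance $R$ of the initial point, satisfy all inequalities, and let
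$m=\min\{n,\lfloor R^2/r^2\rfloor\}$. Without changing the algorithm, we prove the
following.
\begin{itemize}
\item For every $N$ and every sampling distribution, mean violation $\e$ is
reached in $O(1/(N\e)+\log^{2m}(1/\e))$ expected iterations, even if $L=L_N=1$
(Theorem~\ref{th-main}). In high dimension the first term is optimal among all
methods, up to a numerical factor (Theorem~\ref{th-samples}).
\item Only polylogarithmically many batches contain a constraint violated by more
than $\e$ (Theorem~\ref{th-count}). For the accuracy criterion of Renegar and Zhou
\cite{RenZho21}, this replaces their factor $\e^{-2}$ by a polylogarithmic one,
with an interior point in place of a growth condition.
\item For large batches, including Pierra's full batch method, $O(\log^m(1/\e))$
iterations suffice (Theorem~\ref{th-large}). Linear inequalities attain this order
whenever $R^2/r^2>m$. In contrast, the constant stepsizes of \cite{NecNed19} can
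need order $1/\e$ iterations for every $N$ (Theorem~\ref{th-lower}).
\end{itemize}
The integer $m$ has a simple source. A step can violate constraints that carry
much more weight than those it was correcting. The method then repairs them on a
finer scale, and this can repeat recursively. Convexity forces the directions of
motion on nested scales to form nearly right or obtuse angles. All of them must
also point toward the ball, and there is room for at most $m$ such directions.

\noindent\textit{Content}.
Section~\ref{sec-problem} states the problem and the assumptions.
Section~\ref{sec-method} describes the method and the geometry of its
trajectories, treats large batches and discusses earlier work.
Section~\ref{sec-mini} treats arbitrary batch sizes and proves the lower bounds.
Section~\ref{sec-concl} concludes.

\noindent\textit{Notation}.
The norm is Euclidean, $B(z,r)$ is a closed ball, $\Pi_Y$ is the projection onto
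$Y$, and $t^+=\max\{t,0\}$. We write $x^{(i)}$ for the $i$th coordinate of $x$ and
$\mu[f]$ for the integral of $f$ with respect to a measure $\mu$. Logarithms are
in base two.

\section{Problem, assumptions and preliminaries}\label{sec-problem}
\noindent Let $Y\subseteq\R^n$ be closed and convex, and let $g_\w:\R^n\to\R$,
$\w\in\Omega$, be convex. We seek a point of
\[X^*=\{x\in Y\mid g_\w(x)\le0\ \text{ for all }\w\in\Omega\},\]
starting from a given $x_0\in Y$. Constraints are sampled from a distribution
$\pi$ on $\Omega$. We fix subgradients $d_\w(x)\in\partial g_\w(x)$ and assume that
$g_\w(x)$ and $d_\w(x)$ are jointly measurable. Infeasibility is measured by the
mean violation, as in \cite{NecNed19}, or by the violation probability, as in
\cite{RenZho21}:
\[G(x)=\pi[g_\w^+(x)],\qquad V_\e(x)=\pi\{\w\mid g_\w(x)>\e\}.\]

\begin{assumption}\label{as-ball}
There are $z\in Y$ and $0<r\le R$ such that $\|x_0-z\|\le R$ and $g_\w\le0$ on
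$B(z,r)$ for all $\w\in\Omega$.
\end{assumption}

\begin{assumption}\label{as-grad}
There are $M_g>0$ and $\chi\ge1$ such that $M_g/\chi\le\|d_\w(x)\|\le M_g$ whenever
$x\in Y_0:=Y\cap B(z,R)$ and $g_\w(x)>0$.
\end{assumption}

\noindent The ball need not lie in $Y$. Assumption~\ref{as-grad} holds with
$\chi=1$ for normalized linear inequalities and for distance functions of closed
convex sets. Its lower bound also follows from the Slater condition
$\sup_\w g_\w(z)<0$, since $\|d_\w(x)\|\ge-g_\w(z)/R$ at the points in question.

Nothing is assumed about $\pi$. In particular, the linear regularity condition
$\dist^2(x,X^*)\le c\,G(x)^2$ of \cite{NecNed19} may fail. For example, take
$Y=\R$ and $g_\w(x)=x-\w$, with $\w$ uniform on $[0,1]$. Both assumptions hold and
$X^*=(-\infty,0]$, but $G(x)=x^2/2$ on $[0,1]$. Other choices of $\pi$ make $G$
vanish at $0$ to infinite order.

Throughout the paper $0<\e\le M_gR/2$, and
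\[\gamma=\frac rR,\qquad m=\min\{n,\lfloor\gamma^{-2}\rfloor\},\qquad
\ell=\log\frac{M_gR}{\e}.\]
The method below commutes with rescaling $x$ and the functions $g_\w$. Therefore,
\emph{in all lemmas and proofs we take $M_g=R=1$}, so that $r=\gamma$.

If $g_\w(x)>0$, Polyak's step for this constraint is $-\rho_\w(x)u_\w(x)$, where
\[\rho_\w(x)=\frac{g_\w(x)}{\|d_\w(x)\|},\qquad
u_\w(x)=\frac{d_\w(x)}{\|d_\w(x)\|}.\]
Otherwise we set $\rho_\w(x)=0$ and $u_\w(x)=0$.

\begin{lemma}\label{lem-one}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold. On $Y_0$, each $g_\w^+$ is
$1$-Lipschitz and $g_\w^+\le\rho_\w\le\min\{1,\chi g_\w^+\}$. If $x,y\in Y_0$ and
$g_\w(x)>0$, then
\begin{align}
\la u_\w(x),x-z\ra&\ge\rho_\w(x)+\gamma,\label{eq-ball}\\
\la u_\w(x),y-x\ra&\le\chi g_\w^+(y)-\rho_\w(x).\label{eq-cvx}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $x\in Y_0$ and $g_\w(x)>0$. The inequality
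$g_\w(y)\ge g_\w(x)+\la d_\w(x),y-x\ra$ gives $g_\w^+(x)-g_\w^+(y)\le\|x-y\|$, and
hence the Lipschitz property. Dividing it by $\|d_\w(x)\|$ gives \eqref{eq-cvx},
and the choice $y=z+\gamma u_\w(x)$ gives \eqref{eq-ball}. The bounds on $\rho_\w$
follow from Assumption~\ref{as-grad} and \eqref{eq-ball}.
\end{IEEEproof}

\noindent We also use Chernoff's bound: an average of $N$ i.i.d.\ variables in
$[0,1]$ with mean $a$ lies in $[a/2,2a]$ with probability at least
$1-2\exp(-Na/8)$.

\section{Extrapolated subgradient-based projection method}\label{sec-method}
\noindent We consider algorithm \texttt{M-SSP} of \cite{NecNed19} with independent
samples and the adaptive stepsize. Inside $\mu_k[\,\cdot\,]$, the symbols $\rho$
and $u$ stand for $\rho_\w(x_k)$ and $u_\w(x_k)$.

\begin{center}
\framebox{\parbox{13cm}{
\begin{center}\textbf{Algorithm \texttt{M-SSP} with adaptive stepsize}\end{center}
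Fix $\delta\in(0,2)$ and put $\alpha=2-\delta$. At iteration $k\ge0$, draw
$\w_k^1,\dots,\w_k^N$ independently from $\pi$, let $\mu_k$ be their empirical
distribution, and set
\[v_k=\mu_k[\rho u],\qquad \beta_k=\alpha\,\frac{\mu_k[\rho^2]}{\|v_k\|^2},\qquad
x_{k+1}=\Pi_Y[x_k-\beta_kv_k].\]
If $\mu_k[\rho]=0$, take $\beta_k=0$.
}}
\end{center}

\noindent We allow $N=\infty$, meaning $\mu_k=\pi$. For finitely many distance
functions this is Pierra's extrapolated method. In the notation of
\cite{NecNed19}, $\beta_k=\alpha/L_N^k$ with $L_N^k=\|v_k\|^2/\mu_k[\rho^2]$. The
parameter $L_N$ is the supremum of this ratio over all points of $Y$ and all
batches, and $L$ is its supremum over $Y$ with $\pi$ in place of $\mu_k$. The two
constant stepsizes of \cite{NecNed19} are $\alpha/L_N$ and
$\alpha/(1/N+(1-1/N)L)$.

Let $\F_{k-1}$ be generated by the batches drawn before iteration $k$, and define
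\[K_\e=\min\{k\mid G(x_k)\le\e\},\qquad s_k=\beta_k\|v_k\|,\qquad
\tau_k=\sum_{j<k}s_j,\qquad\Delta_k^j=\|x_{k+1}-x_j\|^2-\|x_k-x_j\|^2.\]
Thus $s_k$ is the length of step $k$ before the projection onto $Y$. From now on,
$C$ and $c$, with or without indices, denote positive constants that depend only
on $\gamma$, $\chi$, $\delta$ and $m$. We begin with the descent relations.

\begin{lemma}\label{lem-descent}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold. Then $x_k\in Y_0$ and
$\tau_k\le1/(2\gamma)$ for all $k$. If $\mu_k[\rho]>0$, then
\begin{equation}\label{eq-s}
\gamma\mu_k[\rho]+\mu_k[\rho^2]\le\|v_k\|\le\mu_k[\rho],\qquad
s_k\ge\alpha\frac{\mu_k[\rho^2]}{\mu_k[\rho]}\ge\alpha\sqrt{\mu_k[\rho^2]}
\ge\alpha\mu_k[\rho].
\end{equation}
Moreover, for all $j\le k$,
\begin{gather}
\|x_k-z\|^2\le\|x_j-z\|^2-2\gamma(\tau_k-\tau_j),\label{eq-fejer}\\
\gamma(\tau_k-\tau_j)\le\|x_k-x_j\|\le\tau_k-\tau_j,\label{eq-chord}\\
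\Delta_k^j\le2\beta_k\,\mu_k[\rho\la u,x_j-x_k\ra]+s_k^2.\label{eq-delta}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Suppose $x_k\in Y_0$ and $\mu_k[\rho]>0$. By \eqref{eq-ball},
$\|v_k\|\ge\la v_k,x_k-z\ra\ge\mu_k[\rho^2]+\gamma\mu_k[\rho]$. The rest of
\eqref{eq-s} follows from the triangle and Cauchy--Schwarz inequalities. Since
$s_k^2=\alpha\beta_k\mu_k[\rho^2]$ and $\Pi_Y$ is nonexpansive,
\[\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\delta\beta_k\mu_k[\rho^2]
-2\gamma\beta_k\mu_k[\rho]\le\|x_k-z\|^2-2\gamma s_k.\]
By induction we get $x_k\in Y_0$, \eqref{eq-fejer} and the bound on $\tau_k$. The
left inequality in \eqref{eq-chord} follows from \eqref{eq-fejer} and
$\|x_j-z\|^2-\|x_k-z\|^2\le2\|x_k-x_j\|$. The right one and \eqref{eq-delta}
follow from nonexpansiveness, as $x_j,x_k\in Y$.
\end{IEEEproof}

\noindent The finite length of the trajectory already gives an $O(1/\e)$ bound,
which does not improve with $N$. We use it to control tails.

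\begin{lemma}\label{lem-tail}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold and $T_0=1/(2\alpha\gamma\e)$.
Then $\EXP{K_\e}\le T_0$, and for every integer $T\ge1$,
\[\EXP{(K_\e-T)^+}\le T_0\,\prob{K_\e>T}\le T_0^2/T.\]
\end{lemma}

\begin{IEEEproof}
On $\{K_\e>k\}\in\F_{k-1}$, \eqref{eq-s} gives
$\EXP{s_k\mid\F_{k-1}}\ge\alpha G(x_k)>\alpha\e$. Hence, for $T\ge0$,
\[\alpha\e\,\EXP{(K_\e-T)^+}\le\mathsf E\Big[\sum_{T\le k<K_\e}s_k\Big]
\le\frac{\prob{K_\e>T}}{2\gamma}.\]
The case $T=0$ bounds $\EXP{K_\e}$, and Markov's inequality gives the last claim.
\end{IEEEproof}

\noindent We now describe motion on nested scales. For an interval of iterations
$I=[b,e)=\{b,\dots,e-1\}$, we call $|I|=\tau_e-\tau_b$ its \emph{length}. Fix
$\eta\in(0,1)$, depending only on $\gamma$ and $m$, such that
\begin{equation}\label{eq-eta}
(m+1)\gamma^2(1-\eta)>1+m\eta\quad\text{if }m=\lfloor\gamma^{-2}\rfloor,
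\qquad\quad\gamma^2(1-\eta)>\eta\quad\text{otherwise}.
\end{equation}
This is possible because $(\lfloor\gamma^{-2}\rfloor+1)\gamma^2>1$. We say that $I$
has \emph{rank} $0$ if $|I|\le\eta\gamma$. We say that $I=[b,e)$ has rank $a+1$ if
it is contained in an interval $I'$ of rank $a$ and there is $j\in I'$ with $j<b$,
called the \emph{anchor}, such that
\begin{equation}\label{eq-anchor}
|I|\le\eta(\tau_b-\tau_j)\qquad\text{and}\qquad
\Delta_k^j\le\eta s_k(\tau_b-\tau_j)\quad\text{for all }k\in I.
\end{equation}
In words, $I$ is short compared with its distance from the anchor, and its steps
hardly increase that distance. An interval may have several ranks.

\begin{lemma}\label{lem-rank}
Under Assumptions~\ref{as-ball}--\ref{as-grad}, every interval of rank $m$ has
length zero.
\end{lemma}

\begin{IEEEproof}
Let $I_0\supset\dots\supset I_m$ be the intervals in the definition, and let
$j_a\in I_{a-1}$ be the anchor of $I_a$. Suppose that some $j_{m+1}\in I_m$ has
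$s_{j_{m+1}}>0$. Put $e=j_{m+1}+1$ and
\[S_a=\tau_e-\tau_{j_a}>0,\qquad p_a=(x_e-x_{j_a})/S_a,\qquad a=1,\dots,m+1.\]
By \eqref{eq-chord}, $\|p_a\|\le1$. For $a<a'$ we have $[j_{a'},e)\subseteq I_a$, so
$S_{a'}\le\eta S_a$. Summing \eqref{eq-anchor} over this interval gives
\[2S_aS_{a'}\la p_a,p_{a'}\ra-S_{a'}^2\|p_{a'}\|^2
=\|x_e-x_{j_a}\|^2-\|x_{j_{a'}}-x_{j_a}\|^2\le\eta S_aS_{a'}.\]
Hence $\la p_a,p_{a'}\ra\le\eta$. Next, \eqref{eq-fejer} gives
\[2\gamma S_a\le\|x_{j_a}-z\|^2-\|x_e-z\|^2
=2S_a\la p_a,z-x_e\ra+S_a^2\|p_a\|^2.\]
Since $S_a\le|I_0|\le\eta\gamma$, we get $\la p_a,z-x_e\ra\ge\gamma(1-\eta/2)$. As
$\|z-x_e\|\le1$, it follows that
\begin{equation}\label{eq-cone}
\Big\|\sum_at_ap_a\Big\|\ge\gamma\sqrt{1-\eta}\,\sum_at_a
\qquad\text{for all }t_a\ge0.
\end{equation}
Taking all $t_a=1$ yields $(m+1)^2\gamma^2(1-\eta)\le(m+1)(1+m\eta)$. This
contradicts \eqref{eq-eta} if $m=\lfloor\gamma^{-2}\rfloor$.

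Otherwise $m=n$, and the $n+1$ vectors $p_a$ are linearly dependent. So
$\sum t_ap_a=\sum t_a'p_a=:p$ for nonnegative vectors $t,t'$ with disjoint
supports, not both zero. By \eqref{eq-cone} neither is zero, and
\[\gamma^2(1-\eta)\sum t_a\sum t_a'\le\|p\|^2
=\Big\la\sum t_ap_a,\sum t_a'p_a\Big\ra\le\eta\sum t_a\sum t_a'.\]
This again contradicts \eqref{eq-eta}.
\end{IEEEproof}

\subsection{Convergence analysis for large batches}
\noindent In view of Lemma~\ref{lem-rank}, it suffices to split an interval of rank
$a$ into a few single steps and a few intervals of rank $a+1$. For large batches,
$O(\ell)$ pieces are enough.

\begin{theorem}\label{th-large}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold. If $N=\infty$, then
$K_\e\le C\ell^m$. If $N\ge(M_gR/\e)^3$, then $\EXP{K_\e}\le C\ell^m$.
\end{theorem}

\begin{IEEEproof}
Fix $T\ge1$. Let $\mathcal G$ be the event that
\[\tfrac12\pi[g_\w^+(x_j)^2]\le\mu_k[g_\w^+(x_j)^2]\le2\pi[g_\w^+(x_j)^2]
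\qquad\text{for all }j\le k<T\text{ with }G(x_j)>\e.\]
For $N=\infty$ it always holds. For finite $N$, the batch $k$ is independent of
$x_j$, and $G(x_j)>\e$ implies $\pi[g_\w^+(x_j)^2]>\e^2$. So $\mathcal G$ fails with
probability at most $2T^2\exp(-N\e^2/8)$.

We work on $\mathcal G$ and consider only iterations before $\min\{K_\e,T\}$. Let
$F_k=\sqrt{\mu_k[\rho^2]}$. Then $F_k^2\ge\e^2/2$, so $s_k>0$, and
$\mu_k[g_\w^+(x_j)^2]\le4F_j^2$ for $j\le k$. We combine \eqref{eq-delta},
\eqref{eq-cvx}, the Cauchy--Schwarz inequality and $\beta_kF_k^2=s_k^2/\alpha$ to
get
\begin{equation}\label{eq-F}
\Delta_k^j\le\frac{s_k^2}{\alpha}\Big(4\chi\frac{F_j}{F_k}-\delta\Big),
\qquad j\le k.
\end{equation}
Define the potential $H_k=F_k^2/s_k$. By \eqref{eq-s},
$\alpha H_k=\|v_k\|\in[\e^2/2,1]$. Call $[j,e)$ a \emph{phase} if $H_k\ge H_j/2$
for all $k\in[j,e)$. Taking maximal phases from left to right splits any interval
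into at most $2\ell+2$ phases. Within a phase $F_j/F_k\le\sqrt{2s_j/s_k}$, so
\begin{equation}\label{eq-phase}
\Delta_k^j\le\frac{s_k}{\alpha}\big(6\chi\sqrt{s_js_k}-\delta s_k\big)
\le\frac{9\chi^2}{\alpha\delta}\,s_js_k.
\end{equation}
Let $S$ be the length of the phase. Summing \eqref{eq-phase} and using
\eqref{eq-chord}, we obtain
$\gamma^2S^2\le\|x_e-x_j\|^2\le9\chi^2s_jS/(\alpha\delta)$. Hence $S\le C_1s_j$.

Put $c_1=(\alpha\eta/(6\chi))^2\le\eta$. By the first inequality in
\eqref{eq-phase}, every interval $[b,e')\subseteq[j+1,e)$ of length at most
$c_1s_j$ satisfies \eqref{eq-anchor} with anchor $j$, because
$s_j\le\tau_b-\tau_j$.

If we group the iterations of an interval of length $S$ by the value of
$\lfloor\tau_k/D\rfloor$, we get at most $2+S/D$ groups. Each group, without its
last iteration, has length less than $D$. Let $n_a$ be the largest number of
iterations in an interval of rank $a$, or zero if there is no such interval. Split
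an interval of rank $a$ into phases, and group each $[j+1,e)$ with $D=c_1s_j$. This
gives
\[n_a\le(2\ell+2)\big(1+(2+C_1/c_1)(1+n_{a+1})\big).\]
By Lemma~\ref{lem-rank}, $n_m=0$, so $n_0\le C\ell^m$. Grouping all iterations with
$D=\eta\gamma$ now gives
\[\min\{K_\e,T\}\le\big(2+1/(2\eta\gamma^2)\big)(1+n_0)\le C_2\ell^m,\]
where $C_2$ does not depend on $T$. Take $T=\lfloor C_2\ell^m\rfloor+1$. Then
$K_\e<T$ on $\mathcal G$, which settles the case $N=\infty$. For $N\ge\e^{-3}$,
Lemma~\ref{lem-tail} gives $\EXP{K_\e}\le T+2T_0T^2\exp(-1/(8\e))\le C\ell^m$.
\end{IEEEproof}

\noindent For $p$ equally weighted constraints, $\max_\w g_\w^+\le pG$. So the full
batch method brings every violation below $\e$ within $C\log^m(pM_gR/\e)$
iterations.

\begin{remark}\label{rem-single}
For a single function $g$, the lower bound in Assumption~\ref{as-grad} is not
needed. Lemmas~\ref{lem-descent} and \ref{lem-rank} do not use it. With
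$F_k=g(x_k)$, the subgradient inequality gives \eqref{eq-F} with $2$ in place of
$4\chi$, and $\alpha H_k=g(x_k)\|d(x_k)\|\in[\e^2,1]$. Taking $g=f-\min f$, we
conclude that Polyak's method finds an $\e$-minimizer of any Lipschitz convex
function $f$ whose set of minimizers contains $B(z,r)$ in $C\ell^m$ steps, however
flat $f$ is near that set.
\end{remark}

\subsection{Related work}
\noindent The closest work is \cite{NecNed19}, from which we take the algorithm.
Its rates, like those of \cite{NecRic19,Nec19}, come from the decrease guaranteed
in one step. For the adaptive rule this means replacing $L_N^k$ by its supremum,
which loses the difference from a constant stepsize. For $p$ equally weighted
constraints an interior point does imply linear regularity \cite{BauBor96}, but the
constant is polynomial in $p$ in the worst case.

Renegar and Zhou \cite{RenZho21} take Polyak's step for the most violated
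constraint of the batch. They reach $V_\e\le\Gamma$ in at most
$(M_g\dist(x_0,X^*)/\e)^2/(1-(1-\Gamma)^N)$ expected iterations. Under a growth
condition of degree $d$ they improve $\e^{-2}$ to $\e^{-2+2/d}$, and to a logarithm
when $d=1$. They do not assume an interior point, and we do not assume growth.

An interior point can also be exploited by changing the step. Polyak \cite{Pol01}
and Kolobov, Reich and Zalas \cite{KolReiZal19} add an overshoot, given by a known
radius or by a prescribed divergent series, and prove that only finitely many
corrections occur. The method studied here has no such term, and its distance to
every feasible point is nonincreasing. Accordingly, our logarithmic lower bound is
a statement about this method and not about the problem.

Three ingredients of our proofs are classical. Inequality \eqref{eq-fejer} is the
usual finite length estimate for Fej\'er monotone sequences \cite{BauBor96}.
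Comparing linear progress toward a ball with the growth of a squared distance, as
after \eqref{eq-phase}, is the idea of Novikoff's perceptron bound \cite{Nov62}.
For one function on the line, $H_k$ is the product of value and slope that Radzik
\cite{Rad92} used to analyze the Newton--Dinkelbach method, so
Remark~\ref{rem-single} extends his logarithmic bound to $\R^n$. We are not aware
of an earlier appearance of the exponent $m$.

\section{Minibatch method with arbitrary batch size}\label{sec-mini}
\noindent A small batch may miss the constraints that matter most, so
\eqref{eq-F} is no longer available. We replace concentration by the following
comparison. It will show that a short step violating \eqref{eq-anchor} is at most
twice as likely as a long step.

\begin{lemma}\label{lem-swap}
Let $(\rho_i,\xi_i)$, $i=1,\dots,N$, be i.i.d.\ in $[0,\infty)\times\{0,1\}$. If
$t>0$ and $\prob{\xi_1=1}\le2\,\prob{\rho_1\ge t}$, then
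\[\prob{\sum\xi_i\ge1,\ \ \sum\rho_i\le\frac t2\sum\xi_i}
\le2\,\prob{\sum\rho_i^2\ge\frac t2\sum\rho_i>0}.\]
\end{lemma}

\begin{IEEEproof}
Let $\xi_i'$ be the product of $\xi_i$ and an independent fair $\{0,1\}$ variable.
One of $\sum\xi_i'$ and $\sum(\xi_i-\xi_i')$ is at least $\frac12\sum\xi_i$. By
symmetry, the left side is at most twice the probability of
\[\mathcal E=\Big\{\sum\xi_i'\ge1,\ \ \sum\rho_i\le t\sum\xi_i'\Big\}.\]
Let $p$ and $p'$ be the probabilities of $\mathcal U_i=\{\xi_i'=1,\rho_i<t\}$ and
$\mathcal U_i'=\{\xi_i'=0,\rho_i\ge t\}$. The hypothesis says that $p\le p'$.
Define $\tilde\rho_i$, independently for each $i$, as follows. On $\mathcal U_i$,
draw it from the law of $\rho_i$ given $\mathcal U_i'$. On $\mathcal U_i'$, with
probability $p/p'$, draw it from the law of $\rho_i$ given $\mathcal U_i$. In all
other cases, and always if $p=0$, let $\tilde\rho_i=\rho_i$.

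Equal masses have been exchanged, so $\tilde\rho_i$ has the law of $\rho_i$.
Moreover, $\tilde\rho_i\ge t$ if $\xi_i'=1$, and $\tilde\rho_i\le\rho_i$ if
$\tilde\rho_i<t$. On $\mathcal E$ we therefore have
\[\sum_{\tilde\rho_i<t}\tilde\rho_i\le\sum\rho_i\le t\sum\xi_i'
\le\sum_{\tilde\rho_i\ge t}\tilde\rho_i,\]
and hence $\sum\tilde\rho_i^2\ge t\sum_{\tilde\rho_i\ge t}\tilde\rho_i
\ge\frac t2\sum\tilde\rho_i>0$.
\end{IEEEproof}

\subsection{Convergence analysis for the violation probability}
\noindent We first count the batches that contain a noticeably violated
constraint. The result includes the single-sample method, $N=1$.

\begin{theorem}\label{th-count}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold. For all finite $N,T\ge1$,
\[\EXP{\#\{k<T\mid\max_ig_{\w_k^i}(x_k)>\e\}}
\le C\Big(\log(2NT)\,\log\frac{NM_gR}{\e}\Big)^m.\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq-s}, every iteration counted has $s_k\ge\sigma:=\alpha\e/\sqrt N$. We
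bound the number of such steps. Put $\zeta=\eta\gamma/8$, and fix the least integer
$P$ with
\begin{equation}\label{eq-P}
\frac{2\chi}{\gamma}\Big(\frac{2}{\alpha\zeta^2}+1\Big)+1\le\frac{\eta P}{2}.
\end{equation}
We use the scales $D=\eta\gamma2^{-l}$, $0\le l\le\bar l$, where $\bar l$ is the
least nonnegative integer with $\eta\gamma2^{-\bar l}\le\sigma$. Thus
$\bar l\le C\log(N/\e)$. Let $t_D=2D/(\alpha\zeta^2)$.

\emph{Construction.} We define random families $\B_0,\dots,\B_m$, each consisting
of disjoint intervals in $[0,T)$ called \emph{blocks}. The blocks of $\B_0$ are
obtained by grouping the iterations by the value of
$\lfloor\tau_k/(\eta\gamma)\rfloor$. There are at most $1+1/(2\eta\gamma^2)$ of
them. Every later block will be contained in one of these.

Let $I\in\B_a$. A \emph{$D$-cell} of $I$ is a nonempty set
$Z=\{k\in I\mid\lfloor\tau_k/D\rfloor=i\}$, and $i$ is its \emph{position}. Define
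\[A_Z=\{\w\mid g_\w(x_{\min Z})>t_D+D\},\qquad
\nu_Z=\max\{\pi(A_Z),1/(NT)\}.\]
The \emph{level} of $Z$ is $\lfloor\log(1/\nu_Z)\rfloor$, and it takes at most
$\log(2NT)$ values. Let $Z'$ be the first $D$-cell of $I$ with the same level as
$Z$. We call $Z$ \emph{good} if its position exceeds that of $Z'$ by more than $P$.
For each scale and level, at most $P+1$ cells of $I$ are not good.

The block $I$ is a single cell of the coarsest scale. Starting from it, we
repeatedly replace each cell that is not good by the one or two cells of the next
scale that it contains, stopping at the finest scale. This partitions $I$ into at
most
\[\Lambda=1+(P+1)\,\bar l\,\log(2NT)\]
cells, which we call \emph{leaves}. Each leaf is good or has the finest scale. An
iteration $k$ in a good leaf $Z$ of scale $D$ is \emph{exceptional} if
\[s_k<D\qquad\text{and}\qquad\mu_k[\rho\,1_{A_{Z'}}]>\zeta\mu_k[\rho].\]
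We cut each good leaf just after each of its exceptional iterations. The resulting
pieces, over all $I\in\B_a$, form $\B_{a+1}$.

This construction does not look ahead. Suppose that $\F_{k-1}$ determines whether
$k$ lies in a block of $\B_a$, and where that block starts. This is true for $a=0$.
Then $\F_{k-1}$ determines the first indices and the levels of all cells of that
block that start by time $k$. Hence it determines whether the leaf $Z$ containing
$k$ is good, its scale, the sets $A_Z$ and $A_{Z'}$, and which earlier iterations
of $Z$ were exceptional. So the same property holds for $\B_{a+1}$.

\emph{Ranks.} The \emph{body} of a block is the block without its last iteration.
We claim that every nonempty body in $\B_a$ has rank $a$. This is clear for $a=0$.
Let $[b,e)$ be a nonempty body in $\B_{a+1}$, cut from a good leaf $Z$ of scale $D$
in $I\in\B_a$, and put $j=\min Z'$. Both $j$ and $[b,e)$ lie in the body of $I$. We
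have $W:=\tau_b-\tau_j\ge PD$, and so $\tau_e-\tau_b<D\le\eta W$.

Each $k\in[b,e)$ has $s_k<D$ and is not exceptional, so
$\mu_k[\rho\,1_{A_{Z'}}]\le\zeta\mu_k[\rho]$. For $\w\in A_{Z'}$ we use
$\la u_\w(x_k),x_j-x_k\ra\le W+D\le2W$. For the other violated constraints,
\eqref{eq-cvx} bounds this inner product by $\chi(t_D+D)$. Since
$\beta_k\mu_k[\rho]\le s_k/\gamma$ by \eqref{eq-s}, relations \eqref{eq-delta} and
\eqref{eq-P} give
\[\Delta_k^j\le s_k\Big(\frac{4\zeta W}{\gamma}+\frac{2\chi(t_D+D)}{\gamma}+D\Big)
\le s_k\Big(\frac{\eta W}{2}+\frac{\eta PD}{2}\Big)\le\eta s_kW.\]
This is \eqref{eq-anchor}, and the claim follows by induction.

\emph{Exceptional iterations.} Condition on $\F_{k-1}$, and suppose that $k$ lies
in a good leaf $Z$ of scale $D$. If $k$ is exceptional, then $\mu_k(A_{Z'})>0$. By
the Cauchy--Schwarz inequality and \eqref{eq-s}, we also have
\[\zeta^2\mu_k[\rho]^2\le\mu_k[\rho^2]\,\mu_k(A_{Z'})
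\le\frac D\alpha\,\mu_k[\rho]\,\mu_k(A_{Z'}),\]
that is, $\mu_k[\rho]\le\frac12t_D\,\mu_k(A_{Z'})$. The two cells have the same
level, so $\nu_{Z'}\le2\nu_Z$.

If $\pi(A_Z)<1/(NT)$, then $\pi(A_{Z'})\le2/(NT)$, and the batch meets $A_{Z'}$ with
probability at most $2/T$. Otherwise $\pi(A_{Z'})\le2\pi(A_Z)$. Since
$\|x_k-x_{\min Z}\|<D$, Lemma~\ref{lem-one} gives $\rho_\w(x_k)\ge t_D$ on $A_Z$. So
Lemma~\ref{lem-swap} applies with $t=t_D$, $\rho_i=\rho_{\w_k^i}(x_k)$ and
$\xi_i=1_{A_{Z'}}(\w_k^i)$. By \eqref{eq-s}, the event on its right side implies
$s_k\ge\alpha t_D/2\ge D$. In both cases,
\[\prob{k\text{ is exceptional}\mid\F_{k-1}}
\le2\,\prob{s_k\ge D\mid\F_{k-1}}+2/T.\]
A $D$-cell contains at most one iteration with $s_k\ge D$. Summing over $k<T$, the
expected number of exceptional iterations is at most two plus twice the expected
number of good leaves. Therefore
\[\EXP{\#\B_{a+1}}\le3\Lambda\,\EXP{\#\B_a}+2,\qquad\text{and so}\qquad
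\EXP{\#\B_a}\le C\Lambda^a.\]

\emph{Conclusion.} Every iteration lies either in a block of $\B_m$ or, for some
$a<m$, in a leaf of a block of $\B_a$ that is not good. Such a leaf has the finest
scale, so it contains at most one step with $s_k\ge\sigma$. The same holds for a
block of $\B_m$, whose body has length zero by Lemma~\ref{lem-rank}. Hence the
expected number of these steps is at most
$\EXP{\#\B_m}+\Lambda\sum_{a<m}\EXP{\#\B_a}\le C\Lambda^m$.
\end{IEEEproof}

\begin{corollary}\label{cor-V}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold, $N<\infty$ and
$\Gamma\in(0,1)$. The expected number of iterations until $V_\e(x_k)\le\Gamma$ is
at most
\[\frac{C}{1-(1-\Gamma)^N}\,\log^{2m}\frac{NM_gR}{\e\Gamma}.\]
\end{corollary}

\begin{IEEEproof}
Let $K$ be this number and $T=\lceil(\e\Gamma)^{-2}\rceil$. Each $k<\min\{K,T\}$ is
counted in Theorem~\ref{th-count} with conditional probability at least
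$1-(1-\Gamma)^N$. This gives the stated bound for $\EXP{\min\{K,T\}}$. By Markov's
inequality $K\le K_{\e\Gamma}$, so $\EXP{(K-T)^+}\le C$ by Lemma~\ref{lem-tail}.
\end{IEEEproof}

\subsection{Convergence analysis for the mean violation}
\noindent By Theorem~\ref{th-count}, at all but a few iterations the noticeably
violated constraints are rare. When one of them is sampled, it is often alone in
its batch, and extrapolation then undoes the averaging. This gives a linear speedup
with no logarithmic loss.

\begin{theorem}\label{th-main}
Let Assumptions~\ref{as-ball}--\ref{as-grad} hold. For every $N\le\infty$,
\begin{equation}\label{eq-main}
\EXP{K_\e}\le\frac{6M_gR^2}{(2-\delta)\,rN\e}+C\ell^{2m}.
\end{equation}
Moreover, for all finite $N,T\ge1$,
\begin{equation}\label{eq-most}
\EXP{\#\{k<T\mid G(x_k)>\e\}}\le\frac{6M_gR^2}{(2-\delta)\,rN\e}
+C\log^{2m}\frac{NTM_gR}{\e}.
\end{equation}
\end{theorem}

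\begin{IEEEproof}
We first prove \eqref{eq-most}. Let $\e'=\e/(2\chi N)$. If $V_{\e'}(x_k)>1/N$, then
batch $k$ contains a constraint violated by more than $\e'$ with conditional
probability at least $1/2$. By Theorem~\ref{th-count}, the expected number of such
$k<T$ is at most $C\log^{2m}(NT/\e)$.

Now suppose that $V_{\e'}(x_k)\le1/N$ and $G(x_k)>\e$. For $i=1,\dots,N$, consider
the event that $g_{\w_k^i}(x_k)>\e/2$ while $g_{\w_k^j}(x_k)\le\e'$ for all
$j\ne i$. These events are disjoint. On the $i$th one, the values
$\rho_{\w_k^j}(x_k)$, $j\ne i$, add up to at most
$N\chi\e'=\e/2\le\rho_{\w_k^i}(x_k)$. So \eqref{eq-s} gives
$s_k\ge\frac\alpha2\rho_{\w_k^i}(x_k)\ge\frac\alpha2g_{\w_k^i}(x_k)$. By
independence,
\[\EXP{s_k\mid\F_{k-1}}\ge N\Big(1-\frac1N\Big)^{N-1}\frac\alpha2\,
\pi\big[g_\w(x_k)1_{\{g_\w(x_k)>\e/2\}}\big]
\ge\frac N3\cdot\frac\alpha2\cdot\frac\e2.\]
Since $\sum_ks_k\le1/(2\gamma)$, the expected number of these iterations is at most
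$6/(\alpha\gamma N\e)$. This proves \eqref{eq-most}.

If $N\ge\e^{-3}$, then \eqref{eq-main} follows from Theorem~\ref{th-large}.
Otherwise take $T=\lceil\e^{-2}\rceil$. Then $\log(NT/\e)\le C\ell$, so
\eqref{eq-most} bounds $\EXP{\min\{K_\e,T\}}$ as required. Finally,
$\EXP{(K_\e-T)^+}\le C$ by Lemma~\ref{lem-tail}.
\end{IEEEproof}

\noindent The time $K_\e$ need not be observable. However, an iterate chosen
uniformly among the first $T$ has $G>\e$ with probability at most the right side of
\eqref{eq-most} divided by $T$.

\subsection{Lower bounds}
\noindent We now construct linear inequalities on which the method behaves like
$m$ nested loops, each with at least $q$ passes.

\begin{lemma}\label{lem-loops}
Let $\delta=1$ and $\gamma^{-2}>m$. There is $C_0$ with the following property. For
every integer $q\ge2$ there is a system of $m(mq+2)$ linear inequalities with unit
normals, each of probability at least $2^{-C_0q}$, that satisfies
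Assumption~\ref{as-ball} with $Y=\R^n$ and is such that, if
$\pi/2\le\mu_k\le2\pi$ for all $k<q^m$, then $G(x_k)\ge2^{-C_0q}$ for all
$k\le q^m$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda>0$ be small enough in terms of $m$ and $\gamma$, and let
$\kappa=1/(2m)$. In this proof the constants in $O(\cdot)$ and $\Theta(\cdot)$
depend only on $m$, and $\Theta(t)$ denotes a quantity between two positive
multiples of $t$.

\emph{The system.} Choose unit vectors $a_1,\dots,a_m\in\R^n$ with
$\la a_i,a_{i+1}\ra=-\lambda^3$ and $\la a_i,a_j\ra=0$ for $|i-j|>1$. They exist
because the eigenvalues of this Gram matrix are at least $1-2\lambda^3$. We work in
their span, with coordinates $y_i=\la a_i,x\ra$. Put
\[\theta_{i,l}=(2\lambda^3)^{i-1}\lambda^l,\qquad
U_{i,l}=\lambda^{3(l-iq)-i\kappa},\qquad w_{i,l}=U_{i,l}/\theta_{i,l}^2.\]
Family $i$ consists of the constraints $y_i-\theta_{i,l+1}\le0$ for
$0\le l\le mq+1$. Constraint $(i,l)$ has probability proportional to $w_{i,l}$.
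Note that $w_{i,l+1}=\lambda w_{i,l}$. The initial point has $y=(1,0,\dots,0)$.

Let $z$ have all its coordinates $y_i$ equal to $-r'$. Then $B(z,r')$ is feasible
and $\|x_0-z\|\le2+r'\sqrt{m/(1-2\lambda^3)}$. Since $m<\gamma^{-2}$, this is at
most $r'/\gamma$ for a large constant $r'$. Rescaling by $\gamma/r'$ at the end
gives Assumption~\ref{as-ball} with $R=1$.

We may assume $\pi/2\le\mu_k\le2\pi$ for all $k$, since later batches do not affect
the claim. The step is unchanged when $\mu_k$ is multiplied by a constant. So we
compute it with weights $\tilde w_{i,l}\in[w_{i,l}/2,2w_{i,l}]$. Let $h_i$ and $Q_i$
be the sums of $\tilde w\rho$ and $\tilde w\rho^2$ over family $i$. The step is
$-\beta v$, where
\[v=\sum_ih_ia_i,\qquad\beta=\sum_iQ_i\big/\|v\|^2.\]

\emph{One step.} Say that family $i$ is \emph{idle} if $y_i\le0$. Say that it is
\emph{at rung} $l\in\{0,\dots,mq\}$ if $3^{-i}\theta_{i,l}\le y_i\le\theta_{i,l}$.
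At rung $l$, its violated constraints are those with index at least $l$. Their
weights decrease geometrically, so
\begin{equation}\label{eq-family}
h_i=\Theta(U_{i,l}/\theta_{i,l}),\qquad Q_i=\Theta(U_{i,l}),\qquad
Q_i/h_i=y_i-\theta_{i,l+1}+\Theta(\lambda^2\theta_{i,l}).
\end{equation}
Indeed, the last term equals
$\sum_{t>l}\tilde w_{i,t}(y_i-\theta_{i,t+1})(\theta_{i,l+1}-\theta_{i,t+1})/h_i$.

Suppose that family $i$ is at rung $l$ and all later families are idle. Suppose
also that each earlier family $i'$ is idle or is at a rung $l'$ with
$\theta_{i',l'}\ge\theta_{i,l}/\lambda$. Let $U$ be the largest $U_{i',l'}$ among
the earlier families that are not idle, with $U=0$ if there are none. Assume that
$\phi:=U/U_{i,l}\le\lambda^\kappa$. By \eqref{eq-family},
\[\sum_{i'<i}Q_{i'}=\Theta(\phi Q_i),\qquad\sum_{i'<i}h_{i'}=O(\lambda\phi h_i).\]
Hence each of $\beta h_i$, $\beta\|v\|$ and $\beta\la a_i,v\ra$ has the form
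$(Q_i/h_i)(1+\Theta(\phi))$. The step therefore has length at most
$2\theta_{i,l}$, leaves $y_j$ unchanged for $j>i+1$, and gives
\begin{equation}\label{eq-step}
y_i^{\rm new}=\theta_{i,l+1}-\Theta\big((\lambda^2+\phi)\theta_{i,l}\big),\qquad
y_{i+1}^{\rm new}=y_{i+1}+\lambda^3y_i\,(1+O(\lambda^\kappa)).
\end{equation}
Consequently, at all points within distance $8\lambda^3\theta_{i,l}$ of the new
iterate,
\begin{equation}\label{eq-cases}
y_i\in[\tfrac12\theta_{i,l+1},\theta_{i,l+1}]\quad\text{if }\phi\le\lambda^3,
\qquad\quad
y_i\in[-\theta_{i,l},0]\quad\text{if }\lambda^{1/2}\le\phi\le\lambda^\kappa.
\end{equation}

\emph{One loop.} We prove the following claim by downward induction on
$i=m,\dots,2$. Suppose that the current iterate satisfies:
\begin{itemize}
\item[(a)] Family $i$ is at rung $l$, and $y_j\in[-\theta_{j,l+1},0]$ for $j>i$.
\item[(b)] Throughout the ball of radius $4\theta_{i,l}$ around the iterate, each
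family $i'<i$ stays idle or stays at one rung $l'$ with
$\theta_{i',l'}\ge\theta_{i,l}/\lambda$. Family $1$ is at a rung at most $q$, and
$U\le U_{i-1,l}$.
\end{itemize}
Then, after at least $q^{m-i+1}$ steps of total length at most $4\theta_{i,l}$, the
method reaches a point with $y_j\in[-\theta_{j,l+q},0]$ for all $j\ge i$. We call
these steps the loop $(i,l)$.

Write $U=U_{i',l'}$ and $l^*=l'+(i-i')q$. Comparing exponents in
$U_{1,q}\le U\le U_{i-1,l}$, and using that $l^*$ is an integer, we get
$l+q\le l^*\le iq$. Also $U/U_{i,t}=\lambda^{3(l^*-t)+(i-i')\kappa}$. So the first
case of \eqref{eq-cases} applies at rungs $t<l^*$, and the second applies at
$t=l^*$.

We show that, for $t=l,\dots,l^*$ in turn, (a) holds at rung $t$, and the method
makes one step as above, followed by the loop $(i+1,t)$ if $i<m$. Note that
$4\theta_{i+1,t}=8\lambda^3\theta_{i,t}$ and
\[\sum_{t\ge l}(2+8\lambda^3)\theta_{i,t}\le4\theta_{i,l}.\]
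Hence all these steps, and the balls required for the inner loops, stay inside the
ball in (b). In particular $U$ does not change.

Let (a) hold at rung $t$, and let $i<m$. The quantity $\lambda^3y_i$ lies between
$\frac123^{-i}\theta_{i+1,t}$ and $\frac12\theta_{i+1,t}$, while
$y_{i+1}\in[-\lambda\theta_{i+1,t},0]$. So, by \eqref{eq-step}, the step puts family
$i+1$ at rung $t$, and (a) holds for $(i+1,t)$. Condition (b) for $(i+1,t)$ follows
from \eqref{eq-cases}, together with $\theta_{i,t+1}\ge\theta_{i+1,t}/\lambda$ and
$\max\{U,U_{i,t+1}\}\le U_{i,t}$. By induction, the inner loop takes place and ends
with $y_j\in[-\theta_{j,t+q},0]$ for $j>i$. For $i=m$ there is no inner loop and
nothing to check.

If $t<l^*$, then \eqref{eq-cases} and $q\ge2$ show that (a) now holds at rung
$t+1$. If $t=l^*$, then \eqref{eq-cases} and $l^*\ge l+q$ give the required final
point. There are more than $q$ values of $t$, each accounting for at least
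$q^{m-i}$ steps. This proves the claim.

\emph{The outer loop.} The initial point satisfies (a) with $(i,l)=(1,0)$, and
$\phi=0$ for family $1$. The same argument shows that, for $t=0,\dots,q-1$, the
method makes a step from rung $t$ of family $1$, followed by the loop $(2,t)$ if
$m>1$. This takes at least $q^m$ steps. During them, family $1$ is at a rung at
most $q$, so one of its constraints is violated by at least $\lambda^q/4$. All
probabilities are at least $\lambda^{O(q)}$, and the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{th-lower}
Let $R^2/r^2>m$, and let $\e/(M_gR)$ be small enough in terms of $\gamma$ and $m$.
For every $N\le\infty$, each of the following holds for some finite system of
linear inequalities satisfying Assumptions~\ref{as-ball}--\ref{as-grad} with
$Y=\R^n$ and $\chi=1$.
\begin{itemize}
\item[(i)] The adaptive method with $\delta=1$ has
$\EXP{K_\e}\ge c\,\big(M_gR/(N\e)+\ell^m\big)$.
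\item[(ii)] With either constant stepsize of \cite{NecNed19} and any
$\delta\in(0,2)$, $\EXP{K_\e}\ge M_g(R-r)/(8\e)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Take $g_1(x)=x^{(1)}$ with probability $\nu=2\e/(1-\gamma)$, and
$g_2(x)=x^{(1)}-1$ otherwise. Let $x_0$ and $z$ lie on the first axis, at
$1-\gamma$ and $-\gamma$. Then $G(x_0)=2\e$, and letting $x^{(1)}\to\infty$ shows
that $L=L_N=1$. So both constant stepsizes are less than two, and step $k$ decreases
$x^{(1)}$ by at most $2(1-\gamma)\mu_k(\{1\})$. To reach $G\le\e$, this coordinate
must decrease by $(1-\gamma)/2$. Hence $\sum_{k<K_\e}\mu_k(\{1\})\ge1/4$ when $K_\e$
is finite. Wald's identity gives $\nu\,\EXP{K_\e}\ge1/4$, which is (ii).

On the same system, the adaptive method does not move until $g_1$ is sampled. Thus
$\EXP{K_\e}\ge1/(N\nu)\ge c/(N\e)$. This proves (i) when $N\le\e^{-1/2}$, because
then $1/(N\e)\ge c\ell^m$.

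For $N>\e^{-1/2}$, apply Lemma~\ref{lem-loops} with
$q=\lfloor\ell/(4C_0)\rfloor$, so that $2^{-C_0q}\ge\e^{1/4}>\e$. By Chernoff's
bound, its condition on the batches fails with probability at most
$2q^mm(mq+2)\exp(-\e^{-1/4}/8)\le1/2$. Hence $\EXP{K_\e}\ge q^m/2\ge c\ell^m$. The
worse of the two systems gives (i).
\end{IEEEproof}

\noindent The condition $R^2/r^2>m$ holds unless $R^2/r^2$ is one of the integers
$1,\dots,n$. Finally, the first term of Theorem~\ref{th-main} is unavoidable for
any method, including its dependence on $R$ and $r$. We show this by the standard
unseen-coordinates argument of learning theory \cite{EHKV89}.

\begin{theorem}\label{th-samples}
Let $R\ge2r$, $n\ge\lfloor R^2/(4r^2)\rfloor$ and $\e\le M_gr/4$. Consider any
randomized method that sees at most $M_gR^2/(256r\e)$ sampled constraints and
returns a point $\hat x$. Then $\prob{G(\hat x)>\e}\ge1/4$ for some system
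satisfying Assumptions~\ref{as-ball}--\ref{as-grad} with $\chi=1$.
\end{theorem}

\begin{IEEEproof}
Let $p=\lfloor1/(4\gamma^2)\rfloor\ge1/(8\gamma^2)$, and draw independent uniform
signs $\sigma_1,\dots,\sigma_p$. Give probability $\nu=4\e/(\gamma p)$ to each
constraint $g_i(x)=\gamma-\sigma_ix^{(i)}$, and the remaining probability to
$g\equiv-1$. The assumptions hold with $Y=\R^n$, $x_0=0$ and
$z=2\gamma(\sigma_1,\dots,\sigma_p,0,\dots,0)$.

At most $1/(8\nu)$ samples are drawn, so each $g_i$ is unseen with probability at
least $7/8$. Given this, $g_i(\hat x)\ge\gamma$ with probability at least $1/2$.
The fraction $f$ of indices with $g_i(\hat x)\ge\gamma$ thus has mean at least
$7/16$, and so $\prob{f>1/4}\ge1/4$. Since $G(\hat x)\ge4\e f$, the claim holds for
some choice of signs.
\end{IEEEproof}

\subsection{How much does minibatching help?}
\noindent Fix $\delta=1$, $M_g=R=1$, $\chi$, $n$ and $r$, with $r^{-2}>m$.
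Theorems~\ref{th-large}, \ref{th-main} and \ref{th-lower} give the following
worst-case values of $\EXP{K_\e}$ for the adaptive stepsize.
\begin{center}
\begin{tabular}{ll}
batch size & expected number of iterations\\ \hline
$N\le\e^{-1}\ell^{-2m}$ & of exact order $1/(N\e)$\\
$\e^{-1}\ell^{-2m}<N<\e^{-3}$ & between $c\,\ell^m$ and $C\ell^{2m}$\\
$\e^{-3}\le N\le\infty$ & of exact order $\ell^m$
\end{tabular}
\end{center}
For the constant stepsizes the worst case is at least of order $1/\e$ in all three
ranges. So, once there is an interior point, $L$ and $L_N$ limit the constant
stepsizes but place no limit on the speedup of the adaptive one. That speedup ends
at a polylogarithmic level, whose exponent is set by the dimension and by $R/r$.
The algorithm needs none of $r$, $R$, $M_g$ or $\chi$.

Two limitations remain. We have not determined the exponent in the middle range.
Also, the bounds we obtain for $C$ grow at least exponentially with $m$, so the
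polylogarithmic terms are informative mainly at high accuracy, or when $n$ or $R/r$
is small. The first term of \eqref{eq-main} carries no such constant.

\section{Conclusions}\label{sec-concl}
\noindent We have analyzed the minibatch subgradient projection method with
adaptive extrapolation for convex inequalities that have an interior solution,
without an error bound and without conditions on the sampling distribution. Its
speedup is linear in the batch size until only polylogarithmically many iterations
are left. For large batches it needs $O(\log^m(1/\e))$ iterations, where
$m=\min\{n,\lfloor R^2/r^2\rfloor\}$, and this order is attained for $\delta=1$
whenever $R^2/r^2>m$. These results separate the adaptive stepsize from the
constant extrapolated stepsizes, with which it previously shared its guarantees.

\begin{thebibliography}{99}

\bibitem{BauBor96} H.~H. Bauschke and J.~M. Borwein, \emph{On projection
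algorithms for solving convex feasibility problems}, SIAM Review 38 (1996),
367--426.

\bibitem{Com97} P.~L. Combettes, \emph{Convex set theoretic image recovery by
extrapolated iterations of parallel subgradient projections}, IEEE Trans. Image
Process. 6 (1997), 493--506.

\bibitem{EHKV89} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, \emph{A
general lower bound on the number of examples needed for learning}, Inform. and
Comput. 82 (1989), 247--261.

\bibitem{KolReiZal19} V.~I. Kolobov, S. Reich and R. Zalas, \emph{Finitely
convergent deterministic and stochastic iterative methods for solving convex
feasibility problems}, arXiv:1905.05660.

\bibitem{Nec19} I. Necoara, \emph{Faster randomized block Kaczmarz algorithms},
arXiv:1902.09946.

\bibitem{NecNed19} I. Necoara and A. Nedi\'c, \emph{Minibatch stochastic
subgradient-based projection algorithms for solving convex inequalities},
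arXiv:1909.11924.

\bibitem{NecRic19} I. Necoara, P. Richt\'arik and A. Patrascu, \emph{Randomized
projection methods for convex feasibility: conditioning and convergence rates},
SIAM J. Optim. 29 (2019), 2814--2852.

\bibitem{Nov62} A.~B.~J. Novikoff, \emph{On convergence proofs on perceptrons},
Proc. Symposium on the Mathematical Theory of Automata, 1962, 615--622.

\bibitem{Pie84} G. Pierra, \emph{Decomposition through formalization in a product
space}, Math. Programming 28 (1984), 96--115.

\bibitem{Pol69} B.~T. Polyak, \emph{Minimization of unsmooth functionals}, USSR
Comput. Math. Math. Phys. 9 (1969), 14--29.

\bibitem{Pol01} B.~T. Polyak, \emph{Random algorithms for solving convex
inequalities}, Studies in Computational Mathematics 8, Elsevier, 2001, 409--422.

\bibitem{Rad92} T. Radzik, \emph{Newton's method for fractional combinatorial
optimization}, Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992,
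659--669.

\bibitem{RenZho21} J. Renegar and S. Zhou, \emph{A different perspective on the
stochastic convex feasibility problem}, arXiv:2108.12029.

\end{thebibliography}

\end{document}
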